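# The Computational Price of an Adaptive Adversary in Robust Feature Selection: Algorithms and Matching Low-Degree Lower Bounds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an adversary who sees the clean data makes feature selection harder than one who does not. The setting is $k$-sparse linear regression in $p$ dimensions with standard Gaussian features, Gaussian noise, nonzero coefficients at least as large as the noise level, and polynomially bounded signal-to-noise ratio. A fraction $\varepsilon$ of the samples, below a small constant, is replaced in both features and labels. With unlimited computation, $\tilde\Theta(k)$ samples are necessary and sufficient against either adversary. We give polynomial-time algorithms that recover the support from

$$\tilde O\big(k+\varepsilon^2\min\{k^2,p\}\big)\quad\text{and}\quad \tilde O\big(k+\min\{\varepsilon^2k^2,\ \varepsilon^2k\sqrt p,\ \varepsilon p\}\big)$$

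samples against oblivious and adaptive adversaries, respectively. We match both bounds, up to logarithmic factors, by low-degree lower bounds for testing problems that reduce to support recovery. The two bounds can differ polynomially. For $k=p^{2/3}$ and $\varepsilon=p^{-1/6}$, oblivious outliers are handled efficiently with $\tilde O(k)$ samples, while the low-degree threshold for adaptive outliers is $\tilde\Theta(k^{5/4})$.

## 1 INTRODUCTION

Sparse regression is used to find the few features that explain a response when features far outnumber samples. If some samples are corrupted, the difficulty of the task may depend on what the corrupting party knows. An *oblivious* adversary prepares its outliers without seeing the data. An *adaptive*, or strong, adversary inspects the data first.

Maurya et al. [2026] organize the literature on robust feature selection around this distinction and treat the adaptive model as the hardest. It is certainly the more general model. Yet the known efficient algorithms use about $k^2$ samples in both models, and the known hard instances use oblivious outliers. This leaves open whether adaptivity costs anything.

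We answer this question for standard Gaussian designs with coefficients above the noise level. Define

$$N_{\rm obl}=\varepsilon^2\min\{k^2,p\},\qquad N_{\rm adp}=\min\{\varepsilon^2k^2,\ \varepsilon^2k\sqrt p,\ \varepsilon p\}.\tag{1}$$

Our contributions are the following.

1. **Efficient Recovery**: Polynomial-time algorithms recover the support from $\tilde O(k+N_{\rm obl})$ samples against an oblivious adversary and from $\tilde O(k+N_{\rm adp})$ samples against an adaptive one. Without a time limit, $O(k\log p)$ samples suffice against both.
2. **Matching Lower Bounds**: Each polynomial-time bound is matched, up to logarithms, by a lower bound against low-degree polynomial tests.

To our knowledge, this is the first evidence of an estimation problem in which adaptivity leaves the statistical sample complexity unchanged, up to logarithms, and raises the computational one by a polynomial factor.

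**Challenges:** The oblivious algorithm cannot rest on a deterministic regularity condition on the clean data alone, since it would then also work against adaptive outliers. The adaptive lower bound cannot use i.i.d. mixtures, since those are oblivious.

**Our Algorithmic Contribution:** Against oblivious outliers, inner products between samples let us estimate each sample's projection on the unknown signal before we know its direction. After the samples with very negative projections are removed, one concave program finds the direction. Against adaptive outliers, we filter with a sum-of-squares relaxation whose analysis counts four-cycles.

**Near-Optimality of Our Results:** The lower bounds are unconditional statements about polynomials. They are the standard form of evidence for average-case hardness [Kunisky et al., 2019], and they do not prove hardness for every polynomial-time algorithm.

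### 1.1 RELATED WORKS

**Robust sparse regression:** Table 1 lists polynomial-time results. Several of the earlier papers cover more general designs or reach smaller error than we do. Our concern is the sample size at which efficient recovery becomes possible.

Table 1: Sample sizes of polynomial-time methods with corrupted features and labels, without logarithmic factors.

| Paper | Adversary | Samples |
|---|---|---|
| Chen et al. [2013] | Adaptive | $k$, if $\varepsilon\lesssim k^{-1/2}$ |
| Balakrishnan et al. [2017], Diakonikolas et al. [2024] | Huber | $k^2\,\mathrm{poly}(1/\varepsilon)$ |
| Liu et al. [2020], Liu and Novikov [2024] | Adaptive | $k^2\,\mathrm{poly}(1/\varepsilon)$ |
| Maurya et al. [2026] | Adaptive | $k^2/\varepsilon^2$ |
| **This paper** | Oblivious | $k+N_{\rm obl}$ |
| **This paper** | Adaptive | $k+N_{\rm adp}$ |

**Computational lower bounds:** Statistical query evidence for a $k^2$ barrier appears in Diakonikolas et al. [2017] and Liu and Novikov [2024]. Brennan and Bresler [2020] use reductions to support the threshold $\varepsilon^2k^2/\tau^4$ for error $\tau$. These results concern $k\le\sqrt p$, where the two quantities in (1) coincide. Adil et al. [2026] give low-degree bounds for dense ill-conditioned regression, again with i.i.d. outliers.

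**Adversarial contamination models:** Blanc et al. [2022] and Blanc and Valiant [2025] convert robustness to oblivious adversaries into robustness to adaptive ones at a polynomial cost in samples. Statistical separations are known for mean testing [Canonne et al., 2023] and distribution learning [Lechner et al., 2025]. Chen et al. [2026] give a statistical separation for variable selection under a different notion of adaptivity, in which the signal and noise depend on the design.

#### 1.1.1 Comparison of our techniques with Canonne et al. [2023], Diakonikolas et al. [2025]

Canonne et al. [2023] filter on the Gram matrix of the samples and on its row sums, and they exploit the independence between inliers and oblivious outliers. Steps 1–3 of Algorithm 1 adapt these ideas. We turn them from a test into a sparse estimator.

Sum-of-squares certificates that beat the spectral norm in the range we need are due to Diakonikolas et al. [2025], who use Schatten norms and graph matrices. Lemma 9.1 is a self-contained variant. The related threshold for a sparse vector planted in a subspace is due to Mao and Wein [2021].

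Our outer loop follows the robust hard thresholding of Liu et al. [2020]. Filtering with a relaxation of sparse PCA follows Balakrishnan et al. [2017] and Liu and Novikov [2024]. The hard instances combine moment matching conditional on the label [Diakonikolas et al., 2019] with spectrally quiet planting [Bandeira et al., 2020, d'Orsi et al., 2020]. The new point is that a quiet planting can be carried out by changing only $\varepsilon n$ rows, provided the adversary may read the others.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. The letter $C$ denotes absolute constants that may change from line to line, and tildes hide powers of $\log p$. We write $\mathcal C$ for the convex hull of the $2k$-sparse unit vectors in $\mathbb R^p$, and set $\mathrm{sign}(0)=1$. We ignore the numerical error of convex programming, since all our estimates have constant slack.

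## 2 DATA GENERATION PROCESS

**Definition 2.1.** (Sparse Gaussian Linear Model) Let $p\ge3$, $1\le k\le p/2$ and $\sigma>0$. Let $w^\star\in\mathbb R^p$ have exactly $k$ nonzero entries and satisfy $\|w^\star\|\le p\sigma$. The $n$ clean samples are i.i.d., with

$$x_i\sim\mathcal N(0,I_p),\qquad y_i=\langle x_i,w^\star\rangle+\sigma e_i,$$

where $e_i\sim\mathcal N(0,1)$ is independent of $x_i$.

An adversary who knows $w^\star$ and $\sigma$ chooses a set $\mathcal B$ of at most $\varepsilon n$ indices and replaces those samples by arbitrary pairs. The inliers are $\mathcal I=[n]\setminus\mathcal B$.

**Oblivious Contamination Model:** The set $\mathcal B$ and the new pairs are independent of the clean samples. They may depend on each other arbitrarily. This covers Huber contamination at rate $\varepsilon/2$, outside an event of probability $e^{-\varepsilon n/6}$.

**Adaptive Contamination Model:** The set $\mathcal B$ and the new pairs may depend on all the clean samples.

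**Problem of Interest:** Given the corrupted data, $k$ and $\varepsilon$, find the support of $w^\star$.

## 3 OUR FILTERING PROCEDURES

Fix a $k$-sparse guess $w$. Put $\Delta=w^\star-w$ and $R=(\|\Delta\|^2+\sigma^2)^{1/2}$. Define the residuals and signed features

$$r_i=y_i-\langle x_i,w\rangle,\qquad z_i=\mathrm{sign}(r_i)\,x_i.$$

For a clean sample, $r_i\sim\mathcal N(0,R^2)$ and

$$\mu:=\mathbb E z_i=\sqrt{2/\pi}\;\Delta/R\in\mathcal C.\tag{2}$$

Both filters estimate $\mu$ from the corrupted data. In the first, $C_1$ is a large absolute constant and $\tau=C_1\sqrt{p\log p/n}$.

> **Algorithm 1** (oblivious outliers)
>
> 1. Let $\mathcal W=\{i:\|z_i\|^2\le2p\}$. Let $\Gamma_{ij}=\langle z_i,z_j\rangle$ for $i\ne j$, and $\Gamma_{ii}=0$.
> 2. While $\|\Gamma_{\mathcal{WW}}\|>C_1\sqrt{np}$, take a unit eigenvector $u$ of $\Gamma_{\mathcal{WW}}$ for an eigenvalue of largest modulus. Draw one index $i$ with probability $u_i^2$ and delete it from $\mathcal W$.
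> 3. Let $t_i=\frac1n\sum_{j\in\mathcal W}\Gamma_{ij}$ and $\mathcal W'=\{i\in\mathcal W:t_i\ge-\tau\}$.
> 4. Return the maximizer $\hat\mu$ over $u\in\mathcal C$ of
> $$\Phi(u)=\frac1n\sum_{i\in\mathcal W'}\min\{\langle z_i,u\rangle,\varepsilon^{-1/2}\}-\frac12\|u\|^2.$$

The truncation in Step 4 is one-sided, so $\Phi$ is concave. Linear functions can be maximized over $\mathcal C$ by sorting, so this step takes polynomial time.

The second filter uses variables $s,v\in\mathbb R^p$ and the equations

$$s_j^2=s_j,\qquad s_jv_j=v_j,\qquad \textstyle\sum_js_j=2k,\qquad\|v\|^2=1.\tag{3}$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 8 that sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations (3). For a symmetric matrix $\Sigma$, let $\mathrm{val}(\Sigma)=\max_{\tilde{\mathbb E}}\tilde{\mathbb E}[v^\top\Sigma v]$. This is a semidefinite program of polynomial size, and its value is convex in $\Sigma$.

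> **Algorithm 2** (adaptive outliers)
>
> 1. Choose $\omega\in[0,1]^n$ with $\sum_i\omega_i\ge(1-\varepsilon)n$ to minimize $\mathrm{val}\big(\frac1n\sum_i\omega_ix_ix_i^\top\big)$.
> 2. Return the Euclidean projection $\hat\mu$ of $\frac1n\sum_i\omega_iz_i$ onto $\mathcal C$.

Lemmas 8.2 and 8.3 give conditions under which these filters achieve $\|\hat\mu-\mu\|\le0.1$.

## 4 OUR PROPOSED ALGORITHM

**Definition 4.1.** (Filtered Hard Thresholding) Start from $w=0$ and repeat the following $J=\lceil\log(10p)\rceil$ times.

1. Compute $\hat\mu$ with one of the filters.
2. Let $\hat R$ be the median of the $|r_i|$ divided by the median of $|\mathcal N(0,1)|$.
3. Replace $w$ by $w+\sqrt{\pi/2}\,\hat R\hat\mu$, and keep only its $k$ entries of largest magnitude.

The output $\hat w$ is the last iterate.

Against an oblivious adversary with $k>\sqrt p$ and $n<p$, we split the samples at random into $J$ equal batches and run Algorithm 1 on a new batch in each round. In all other cases, each round runs Algorithm 2 on the whole sample.

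## 5 OUR MAIN THEOREMS

There are absolute constants $\varepsilon_0,C>0$ such that the following statements hold for the model of Definition 2.1 whenever $0<\varepsilon\le\varepsilon_0$.

**Theorem 5.1** (Upper bounds). *With probability $1-O(1/p)$, the output satisfies $\|\hat w-w^\star\|\le\sigma/2$ in each of the following cases.*

1. *The adversary is oblivious and $n\ge C(k+N_{\rm obl})\log^2p$.*
2. *The adversary is adaptive and $n\ge C(k+N_{\rm adp})\log^Cp$.*
3. *The adversary is adaptive, $n\ge Ck\log p$, and $\mathrm{val}$ is replaced by the largest $2k$-sparse eigenvalue.*

*The running time is polynomial in cases 1 and 2. If every nonzero entry of $w^\star$ has magnitude at least $\sigma$, then on the same event $\hat w$ and $w^\star$ have the same support.*

**Theorem 5.2** (Low-degree lower bounds). *Let $N$ be $N_{\rm obl}$ or $N_{\rm adp}$, let $D\ge1$ be an integer, and let $\beta\in[k^{-1/2},1]$. Suppose that*

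$$n\ge Ck\log p\qquad\text{and}\qquad\gamma:=CD^4\log^2(p)\,\frac nN\le1.$$

*Then there are distributions $\mathbb P$ and $\mathbb Q$ on data sets of size $n$ with these properties.*

1. *$\mathbb P$ is within total variation distance $O(1/p)$ of a corrupted instance of Definition 2.1. In this instance $w^\star$ is random with nonzero entries $\pm\beta\sigma$, and the adversary is of the type corresponding to $N$.*
2. *An algorithm that recovers the support of this instance with probability $q$ gives, after one singular value computation, a test that accepts with probability $o(1)$ under $\mathbb Q$ and at least $q-o(1)$ under $\mathbb P$, as $p\to\infty$.*
3. *Every polynomial $\phi$ of degree at most $D$ in the data satisfies*
$$(\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi)^2\le\gamma\,\mathrm{Var}_{\mathbb Q}\,\phi.$$

The remaining term $k$ is necessary, up to a logarithm, even without outliers. With entries $\pm\sigma$ there are at least $2^k$ possible supports, and each sample carries at most $\frac12\log(1+k)$ nats. Fano's inequality then requires $n=\Omega(k/\log(1+k))$.

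**Interpretation of Theorems 5.1 and 5.2.** Take $\beta=1$ and let $D$ be any power of $\log p$. The upper and lower bounds then agree up to logarithms, which gives Table 2.

Table 2: Sample complexity of exact support recovery, up to logarithms. The last two columns are attained in polynomial time and are optimal in the low-degree sense.

| Sparsity | Unlimited time | Oblivious | Adaptive |
|---|---|---|---|
| $k\le\sqrt p$ | $k$ | $k+\varepsilon^2k^2$ | $k+\varepsilon^2k^2$ |
| $\sqrt p\le k\le\sqrt p/\varepsilon$ | $k$ | $k+\varepsilon^2p$ | $k+\varepsilon^2k\sqrt p$ |
| $k\ge\sqrt p/\varepsilon$ | $k$ | $k+\varepsilon^2p$ | $k+\varepsilon p$ |

The last two columns differ by a polynomial factor exactly when $p^{-1/4}\ll\varepsilon\ll1$ and $\sqrt p\ll k\ll\varepsilon p$, where each $\ll$ denotes a polynomial gap. In particular, they agree for constant $\varepsilon$.

The oblivious algorithm also handles weaker signals.

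**Corollary 5.3.** *In case 1 of Theorem 5.1, a polynomial-time estimator $\bar w$ satisfies, with probability $1-O(1/p)$,*

$$\|\bar w-w^\star\|_\infty\le C\sigma\big(\varepsilon+\sqrt{\log p/n}\big).$$

## 6 PROOF SKETCH

Let $X$ be the $n\times p$ feature matrix and $v=w^\star/\|w^\star\|$. To cancel the signal in $X^\top y$, the outliers must be shifted by about $1/\varepsilon$ along $v$. This makes $\|Xv\|^2\approx n/\varepsilon$. There are four ways to notice this spike.

1. Inner products between support columns move by $n/(\varepsilon k)$, against noise $\sqrt n$. This is visible when $n\gtrsim\varepsilon^2k^2$.
2. The off-diagonal part of $XX^\top$ gains an eigenvalue $n/\varepsilon$, against noise $\sqrt{np}$. This is visible when $n\gtrsim\varepsilon^2p$.
3. Counting four-cycles certifies $\|Xv\|^2\lesssim n+\sqrt{nk}\,p^{1/4}$ for clean data. The spike violates this when $n\gtrsim\varepsilon^2k\sqrt p$.
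4. The spike exceeds the clean value $\|X\|^2\approx p$ when $n\gtrsim\varepsilon p$.

An adaptive adversary can erase the second sign. It correlates the outliers with the inliers in the directions orthogonal to $v$, so that the mean of $XX^\top$ says essentially nothing about $\mathcal B$. An oblivious adversary controls the inner products among its own points, but it cannot correlate them with the noise in the inliers. Algorithm 1 exploits this limitation.

For the lower bound, we reduce the low-degree calculation to a single Gaussian identity, Eq. (11). In the adaptive case its terms of order $n/(\varepsilon^2p)$ cancel, and the other three thresholds remain.

## 7 CONCLUSION & FUTURE WORK

For standard Gaussian designs and coefficients above the noise level, we determined the sample complexity of robust feature selection against both adversaries, up to logarithms and with hardness measured by low-degree tests. Seeing the data can give the adversary a polynomial advantage that is purely computational.

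Two questions remain open. Algorithm 1 relies on the sparsity of $\mu$, which fails for an unknown covariance, and we do not know the oblivious complexity in that case. It would also be valuable to derive the adaptive lower bound by reduction from a standard hardness assumption.

---

# Supplementary Material

## 8 PROOFS RELATED TO THE FILTERS

Let $\delta=10^{-3}$. A superscript $\circ$ marks a quantity computed before corruption.

**Lemma 8.1** (Regularity of the clean sample). *If $n\ge Ck\log p$, then with probability $1-O(p^{-3})$, for all $k$-sparse $w$, all $u\in\mathcal C$ and all $t$,*

$$\frac1n\sum_i\langle x_i^\circ,u\rangle^2\le2,\qquad\Big|\frac1n\sum_i\langle z_i^\circ-\mu,u\rangle\Big|\le\delta,\qquad\Big|\frac{\#\{i:|r_i^\circ|\le t\}}n-\Pr(|r_1^\circ|\le t)\Big|\le\delta.$$

*Proof.* By convexity it suffices to treat $2k$-sparse unit vectors $u$. The first bound is the restricted isometry property of Gaussian matrices.

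The events $\{\langle z,u\rangle>t\}$ and $\{|r|\le t\}$ are Boolean combinations of at most three half-spaces in $(x,y)$ with $O(k)$-sparse normals. They form a class of VC dimension $O(k\log p)$. Their frequencies are therefore uniformly within $\delta^2/24$ of their probabilities, which gives the third bound.

For the second bound, clip $\langle z,u\rangle$ to $[-6/\delta,6/\delta]$. By the second moment bounds, this changes its empirical mean by at most $\delta/3$ and its expectation by at most $\delta/6$. Integrating the frequency bound over $|t|\le6/\delta$ shows that the two clipped means differ by at most $\delta/2$. ∎

**Lemma 8.2** (Oblivious filter). *Fix $w$, $\mathcal B$ and the outliers before the clean samples are drawn. Suppose that $\varepsilon$ is below a small constant, $\varepsilon n\ge\log p$, and $C(k+\varepsilon^2p)\log p\le n\le p$. Then Algorithm 1 achieves $\|\hat\mu-\mu\|\le0.1$ with probability $1-O(p^{-3})$.*

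*Proof.* Let $Z$ be the matrix with rows $z_i$. Let $\Pi$ be the orthogonal projection onto the span of $\{z_i:i\in\mathcal B\}$, which is a fixed subspace of dimension at most $n$. With probability $1-O(p^{-3})$, the conclusion of Lemma 8.1 holds together with the following.

- **(a)** Every inlier has $\|z_i\|^2\le2p$ and $|\langle z_i,\mu\rangle|\le\tau/4$. Also $\|\Gamma_{\mathcal{II}}\|\le C\sqrt{np}$.
- **(b)** $\|Z_{\mathcal I}\Pi\|\le3\sqrt n$.
- **(c)** Every $i$ with $\|z_i\|^2\le2p$ has $\big|\frac1n\sum_{j\in\mathcal I\setminus\{i\}}\langle z_i,z_j-\mu\rangle\big|\le\tau/4$.

Indeed, $Z_{\mathcal I}$ is the Gaussian matrix $X_{\mathcal I}$ with some rows negated. So (a) and (b) follow from Gaussian tail and singular value bounds, in particular from $\|X_{\mathcal I}X_{\mathcal I}^\top-pI\|\le C\sqrt{np}$. For (c), condition on $z_i$. The summands are then independent, centered and sub-Gaussian with norm at most $C\|z_i\|$, and we take a union bound over $i$. Obliviousness is used in (b) and (c).

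*Step 2 deletes few inliers.* At any stage let $\lambda=\|\Gamma_{\mathcal{WW}}\|$. Then $\|Z_{\mathcal W\cap\mathcal B}\|^2\le\lambda+2p$. Since $\Gamma_{\mathcal I,\mathcal W\cap\mathcal B}=Z_{\mathcal I}\Pi Z_{\mathcal W\cap\mathcal B}^\top$, we get

$$\|\Gamma_{\mathcal{IW}}\|\le C\sqrt{np}+3\sqrt{n(\lambda+2p)}\le\tfrac1{10}\max\{\lambda,\ C_1\sqrt{np}\},\tag{4}$$

because $n\le p$ and $C_1$ is large.

While the loop runs, the eigenvector equation and (4) give $\|u_{\mathcal W\cap\mathcal I}\|\le0.1$. So each deletion hits an inlier with conditional probability at most $0.01$. If there were $\ell=\lceil2\varepsilon n\rceil$ deletions, at least half of them would hit inliers. This has probability at most $2^\ell(0.01)^{\ell/2}\le p^{-3}$. Hence we may assume that at most $2\varepsilon n$ indices are deleted.

*Step 3 controls the projections on $\mu$.* For $i\in\mathcal W$, write $t_i=\frac1n\sum_{j\in\mathcal I}\Gamma_{ij}+d_i$, where

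$$d=\tfrac1n\Gamma_{\mathcal W,\mathcal W\cap\mathcal B}\mathbf 1-\tfrac1n\Gamma_{\mathcal W,\mathcal I\setminus\mathcal W}\mathbf 1.$$

By the stopping rule and (4), both blocks have norm at most $C_1\sqrt{np}$. Hence

$$\|d\|\le3C_1\sqrt{\varepsilon p}\le3\tau\sqrt{\varepsilon n}.$$

By (a) and (c), an inlier is removed in Step 3 only if $|d_i|>\tau/2$. At most $36\varepsilon n$ indices have this property.

By (c), an outlier in $\mathcal W'$ satisfies $\frac{|\mathcal I|}n\langle z_i,\mu\rangle\ge-\frac54\tau-|d_i|$. Summing and applying Cauchy–Schwarz,

$$\frac1n\sum_{i\in\mathcal W'\cap\mathcal B}\min\{\langle z_i,\mu\rangle,0\}\ge-2\Big(\frac54\varepsilon\tau+\frac{\sqrt{\varepsilon n}\,\|d\|}n\Big)\ge-9\varepsilon\tau.\tag{5}$$

*Step 4 finds $\mu$.* At most $39\varepsilon n$ indices lie outside $\mathcal W'\cap\mathcal I$. Truncation changes a number $b$ by at most $\sqrt\varepsilon\,b^2$. So Lemma 8.1 and Cauchy–Schwarz give, for all $u\in\mathcal C$,

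$$\Big|\frac1n\sum_{i\in\mathcal W'\cap\mathcal I}\min\{\langle z_i,u\rangle,\varepsilon^{-1/2}\}-\langle\mu,u\rangle\Big|\le\delta+\sqrt{78\varepsilon}+2\sqrt\varepsilon\le\delta+11\sqrt\varepsilon.$$

The outliers contribute at most $\sqrt\varepsilon$ to $\Phi(\hat\mu)$. By (5), they contribute at least $-9\varepsilon\tau$ to $\Phi(\mu)$. Thus $\Phi(\hat\mu)\ge\Phi(\mu)$ implies

$$\tfrac12\|\hat\mu-\mu\|^2\le2\delta+23\sqrt\varepsilon+9\varepsilon\tau.$$

This is at most $0.005$ when $\varepsilon$ is small and $n\ge C\varepsilon^2p\log p$. ∎

**Lemma 8.3** (Adaptive filter). *Let $\Lambda=\mathrm{val}\big(\frac1n\sum_ix_i^\circ x_i^{\circ\top}\big)$. Suppose that the conclusion of Lemma 8.1 holds and $\varepsilon\max\{1,\Lambda\}\le10^{-6}$. Then Algorithm 2 achieves $\|\hat\mu-\mu\|\le0.1$ for every corruption and every $k$-sparse $w$.*

*Proof.* The matrix $\tilde{\mathbb E}vv^\top$ is positive semidefinite, so the indicator of $\mathcal I$ is a feasible weight vector of value at most $\Lambda$. Every $2k$-sparse unit vector extends to a solution of (3). Hence the chosen weights satisfy $\frac1n\sum_i\omega_i\langle x_i,u\rangle^2\le\Lambda$ for all $u\in\mathcal C$.

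Let $\bar z=\frac1n\sum_i\omega_iz_i$. Then

$$\bar z-\frac1n\sum_iz_i^\circ=\frac1n\sum_{i\in\mathcal B}\omega_iz_i-\frac1n\sum_i\big(1-\omega_i\mathbf 1\{i\in\mathcal I\}\big)z_i^\circ.$$

The coefficients in the last sum lie in $[0,1]$ and add up to at most $2\varepsilon n$. By Cauchy–Schwarz, for all $u\in\mathcal C$,

$$|\langle\bar z-\mu,u\rangle|\le\delta+\sqrt{\varepsilon\Lambda}+2\sqrt\varepsilon\le0.004.$$

Since $\hat\mu$ is the projection of $\bar z$ and $\mu\in\mathcal C$, we have $\|\hat\mu-\mu\|^2\le\langle\bar z-\mu,\hat\mu-\mu\rangle\le0.008$. ∎

## 9 PROOFS RELATED TO THE SPARSE EIGENVALUE CERTIFICATE

In this section $X_1,\dots,X_p\in\mathbb R^n$ are the columns of the clean feature matrix, and $H_j=X_jX_j^\top-I_n$. Let $M$ be the $p^2\times p^2$ matrix with

$$M_{(a,c),(b,d)}=\mathrm{tr}(H_aH_bH_cH_d)$$

when $a,b,c,d$ are distinct, and with all other entries zero.

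**Lemma 9.1** (Three certificates). *If $n\ge Ck\log p$, then the following hold with probability $1-O(1/p)$.*

1. *$\Lambda\le C(1+p/n)$.*
2. *$\Lambda\le2+Ck\sqrt{\log p/n}$.*
3. *If $n\le p\le n^2$, then $\Lambda\le2+C(k\sqrt p/n)^{1/2}\log^Cp$.*

*Proof.* The matrix $\tilde{\mathbb E}vv^\top$ is positive semidefinite with trace one. So $\Lambda$ is at most the norm of the sample covariance, which proves part 1.

Let $G_{ab}=\langle X_a,X_b\rangle$ for $a\ne b$, and $G_{aa}=0$. With the stated probability, $\|X_a\|^2\le2n$ and $|G_{ab}|\le g:=C\sqrt{n\log p}$ for all $a,b$. Put $K=2k$ and $A=\mathrm{diag}(s)\,G\,\mathrm{diag}(s)$. By (3),

$$\Lambda\le2+\frac1n\max_{\tilde{\mathbb E}}\tilde{\mathbb E}[v^\top Av].$$

Fix $\tilde{\mathbb E}$ and write $T_\ell=\tilde{\mathbb E}\,\mathrm{tr}A^\ell$. For $\ell\le4$, the numbers $\tilde{\mathbb E}[s_{a_1}\cdots s_{a_\ell}]=\tilde{\mathbb E}[(s_{a_1}\cdots s_{a_\ell})^2]$ are nonnegative and sum to $K^\ell$. In particular $T_2\le K^2g^2$. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ gives

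$$\tilde{\mathbb E}[v^\top Av]\le T_2^{1/2},\qquad\tilde{\mathbb E}[v^\top Av]\le\big(\tilde{\mathbb E}\langle A^2,vv^\top\rangle\big)^{1/2}\le T_4^{1/4},\qquad|T_3|\le(T_2T_4)^{1/2}.\tag{6}$$

The first inequality proves part 2.

For part 3, expand

$$T_4=\sum_{a,b,c,d}\tilde{\mathbb E}[s_as_bs_cs_d]\,G_{ab}G_{bc}G_{cd}G_{da}.$$

Terms with $a=c$ or $b=d$ contribute at most $2K^3g^4$. All other nonzero terms have four distinct indices. For these, expand the product of the four matrices $H_j$ and drop the terms of favorable sign:

$$G_{ab}G_{bc}G_{cd}G_{da}\le M_{(a,c),(b,d)}+\sum_{\{i,j,l\}\subset\{a,b,c,d\}}G_{ij}G_{jl}G_{li}+8n.$$

Modulo (3), $\sum_{d\notin\{a,b,c\}}s_as_bs_cs_d=(K-3)s_as_bs_c$. Also $\tilde{\mathbb E}[(s\otimes s)^\top M(s\otimes s)]\le K^2\|M\|$. Therefore

$$T_4\le2K^3g^4+K^2\|M\|+4(K-3)T_3+8nK^4.$$

By (6), $4(K-3)T_3\le\frac12T_4+8K^4g^2$. Using $K\le n\le p$ and Lemma 9.2 below, we get $T_4\le CK^2n^2p\log^Cp$. The second inequality in (6) now gives part 3. ∎

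**Lemma 9.2.** *If $n\le p\le n^2$, then $\|M\|\le Cn^2p\log^Cp$ with probability at least $1-1/p$.*

*Proof.* Let $r=\lceil20\log p\rceil$, and write $\|Y\|_{L^r}=(\mathbb E\|Y\|^r)^{1/r}$. By Markov's inequality it suffices to bound $\|M\|_{L^r}$.

Color the indices in $[p]$ independently and uniformly with four colors. Keep only the entries of $M$ in which $a,b,c,d$ have colors $1,2,3,4$. The average of this matrix over colorings is $4^{-4}M$. So $\|M\|_{L^r}\le4^4\|M'\|_{L^r}$, where

$$M'_{(a,c),(b,d)}=\mathrm{tr}(H^1_aH^2_bH^3_cH^4_d)$$

is built from four independent copies of the family $(H_j)_{j\le p}$.

We use the matrix Rosenthal inequality [Chen et al., 2012, Theorem A.1]. For independent positive semidefinite matrices $W_j$ of dimension at most $e^{r/2}$, it states that

$$\Big(\mathbb E\Big\|\sum_jW_j\Big\|^{r/2}\Big)^{1/r}\le\Big\|\sum_j\mathbb EW_j\Big\|^{1/2}+C\sqrt r\,\Big(\mathbb E\max_j\|W_j\|^{r/2}\Big)^{1/r}.$$

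Let $\mathcal L$ be a linear map from $n\times n$ matrices to matrices with at most $p^4$ rows and columns. Let $E_\alpha$ range over the $n^2$ matrix units. Since $\mathbb E\langle H_1,Y\rangle^2\le2\|Y\|_F^2$ for every $Y$,

$$\mathbb E\,\mathcal L(H_1)\mathcal L(H_1)^\top\preceq2\sum_\alpha\mathcal L(E_\alpha)\mathcal L(E_\alpha)^\top.$$

Take $W_j=\mathcal L(H_j)\mathcal L(H_j)^\top$, and bound the maximum by a sum, which costs a factor $p^{1/r}\le2$. This gives

$$\big\|[\mathcal L(H_j)]_{j\le p}\big\|_{L^r}\le\sqrt{2p}\,\big\|[\mathcal L(E_\alpha)]_\alpha\big\|+C\sqrt r\,\|\mathcal L(H_1)\|_{L^r},\tag{7}$$

where brackets denote horizontal concatenation. By transposition, (7) also holds for vertical concatenation.

Apply (7) to the four families in turn, each time conditioning on the others. We obtain

$$\|M'\|_{L^r}\le Cr^2\max_{\mathcal F\subseteq[4]}p^{(4-|\mathcal F|)/2}\,\|M_{\mathcal F}\|_{L^r}.$$

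Here $M_{\mathcal F}$ has entries $\mathrm{tr}(Y_1Y_2Y_3Y_4)$. For $i\in\mathcal F$, the matrix $Y_i$ is a single independent copy $H^i$ of $H_1$. For $i\notin\mathcal F$, it ranges over the matrix units. Positions 1 and 3 index rows, and positions 2 and 4 index columns.

We have $\|H_1\|_F\le\|X_1\|^2+\sqrt n$ and

$$\|H_1H_2\|_F\le|\langle X_1,X_2\rangle|\,\|X_1\|\|X_2\|+\|X_1\|^2+\|X_2\|^2+\sqrt n.$$

Their $L^r$ norms are at most $Crn$ and $Cr^2n^{3/2}$. Up to cyclic symmetry there are six cases.

| $\mathcal F$ | Form of $M_{\mathcal F}$, up to reordering | Contribution, up to powers of $r$ |
|---|---|---|
| $\emptyset$ | permutation matrix | $p^2$ |
| $\{1\}$ | $\mathrm{vec}(H^1)^\top\otimes I_{n^2}$ | $p^{3/2}n$ |
| $\{1,2\}$ | $(H^1H^2)^\top\otimes I_n$ | $pn^{3/2}$ |
| $\{1,3\}$ | $\mathrm{vec}(H^1\otimes H^3)^\top$ | $pn^2$ |
| $\{1,2,3\}$ | $\mathrm{vec}(H^1H^2H^3)^\top$ | $p^{1/2}n^{5/2}$ |
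| $\{1,2,3,4\}$ | $\mathrm{tr}(H^1H^2H^3H^4)$ | $n^3$ |

Each contribution is at most $pn^2$ when $n\le p\le n^2$. ∎

## 10 PROOFS OF THE UPPER BOUNDS

### 10.1 PROOF OF THEOREM 5.1

Suppose first that in every round the conclusion of Lemma 8.1 holds for the samples used, and that $\|\hat\mu-\mu\|\le0.1$. The observed distribution function of the $|r_i|$ is then within $\delta+2\varepsilon$ of the true one, so $|\hat R/R-1|\le0.01$. By (2),

$$\big\|w+\sqrt{\pi/2}\,\hat R\hat\mu-w^\star\big\|\le\sqrt{\pi/2}\,(1.01R)(0.1)+0.01R\le0.14R.$$

Keeping the $k$ largest entries at most doubles the distance to the $k$-sparse vector $w^\star$. So each round takes $\|\Delta\|$ to at most $0.28(\|\Delta\|+\sigma)$. After $J$ rounds,

$$\|\hat w-w^\star\|\le0.28^Jp\sigma+0.39\sigma\le\sigma/2.$$

If the nonzero entries of $w^\star$ have magnitude at least $\sigma$, then $\hat w$ is nonzero at all $k$ of them. Since $\hat w$ is $k$-sparse, the supports agree.

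It remains to check the accuracy of the filters. Lemma 8.3 holds for all $w$ at once, so Algorithm 2 may reuse its samples.

*Case 3.* The proof of Lemma 8.3 applies to the sparse eigenvalue, with $\Lambda\le2$ by Lemma 8.1.

*Case 2.* We need $\varepsilon\Lambda\le10^{-6}$. If $N_{\rm adp}=\varepsilon p$ or $n\ge p$, this follows from part 1 of Lemma 9.1. If $N_{\rm adp}=\varepsilon^2k^2$, it follows from part 2. Otherwise $N_{\rm adp}=\varepsilon^2k\sqrt p$ and $\sqrt p\le k\le n<p$, so part 3 applies.

*Case 1.* If $n\ge p$ or $k\le\sqrt p$, use part 1 or part 2 of Lemma 9.1 in the same way. Otherwise $N_{\rm obl}=\varepsilon^2p$. Run the algorithm with $\max\{\varepsilon,\varepsilon_0/\sqrt k\}$ in place of $\varepsilon$, which at most doubles $k+N_{\rm obl}$. For $C$ large, the batch size $n'=\lfloor n/J\rfloor$ satisfies $\varepsilon n'\ge9\log p$.

By the Chernoff bound for sampling without replacement, each batch contains at most $2\varepsilon n'$ outliers, except with probability $p^{-3}$. Condition on the adversary's choices, the split and the earlier rounds. Then $w$ is fixed and the clean samples of the next batch are still i.i.d. So Lemma 8.2 applies at rate $2\varepsilon$. A union bound over the $J$ rounds finishes the proof. ∎

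### 10.2 PROOF OF COROLLARY 5.3

Compute $\hat w$ from half of the samples, adjusting $\varepsilon_0$ and $C$ accordingly. Condition on $\hat w$ and on the outliers, and set $w=\hat w$. On the event of Theorem 5.1 we have $R\le2\sigma$.

On the other half, compute $\hat R$ and the averages $q_j$ of $\mathrm{sign}(r_i)\,\mathrm{sign}(x_{ij})$. For a clean sample this product has mean $\frac2\pi\arcsin(\Delta_j/R)$. Let $\eta=\varepsilon+\sqrt{\log p/n}$. By Hoeffding's inequality, with probability $1-O(1/p)$, every $q_j$ is within $C\eta$ of this mean and $|\hat R/R-1|\le C\eta$. Hence $\bar w_j=\hat w_j+\hat R\sin(\pi q_j/2)$ is within $C\sigma\eta$ of $w_j^\star$ for every $j$. ∎

## 11 PROOF OF THE LOWER BOUNDS

We prove both versions of Theorem 5.2 together. Let $a=0$ in the oblivious case and $a=1$ in the adaptive case. We may assume that $k$ divides $p$. Otherwise, use $k\lfloor p/k\rfloor\ge p/2$ columns and append independent Gaussian columns under both distributions.

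Put $L=\log p$. In both cases $N\le\min\{\varepsilon^2k^2,\varepsilon p\}$, so the hypotheses imply

$$\varepsilon^{-2}\le k\le n\le\frac{\varepsilon p}{20L}.\tag{8}$$

### 11.1 CONSTRUCTION OF THE TWO DISTRIBUTIONS

Split $[p]$ into $k$ equal blocks. Let $v$ have one nonzero entry in each block, at a uniform position and equal to $\pm k^{-1/2}$ with a uniform sign, independently across blocks. Set

$$\rho^2=\frac{k\beta^2}{1+k\beta^2}\ge\frac12,\qquad\sigma^2=1-\rho^2,\qquad w^\star=\rho v.$$

The nonzero entries of $w^\star$ are $\pm\beta\sigma$. A clean sample has $y_i\sim\mathcal N(0,1)$ and $x_i\mid y_i\sim\mathcal N(\rho y_iv,\ I_p-\rho^2vv^\top)$.

Under both $\mathbb P$ and $\mathbb Q$, draw $y\sim\mathcal N(0,I_n)$ conditioned on $\|y\|_\infty^2\le4L$. This event has probability at least $1-1/p$.

**The distribution $\mathbb Q$.** Given $y$, the columns of $X$ are i.i.d. $\mathcal N(0,\ I_n+a\rho^2yy^\top/p)$.

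**The distribution $\mathbb P$.** Put each index in $\mathcal B$ independently with probability $\varepsilon/2$, and condition on $|\mathcal B|\le\varepsilon n$. This event has probability at least $1/2$. Define

$$\xi_i=1-\frac2\varepsilon\mathbf 1\{i\in\mathcal B\},\qquad m_i=\rho y_i\xi_i,\qquad\Psi=\frac ap\big(\rho^2yy^\top-mm^\top\big).$$

By (8), $\|y\|^2\le p$ and $\|m\|^2\le20Ln/\varepsilon\le p$. So $I_n+\Psi\succeq0$. With independent standard Gaussian $g_0\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$, let

$$X=(m+\sigma g_0)v^\top+(I_n+\Psi)^{1/2}Z\,(I_p-vv^\top).\tag{9}$$

*Proof of part 1.* If $i,j\notin\mathcal B$, then $m_i=\rho y_i$ and $\Psi_{ij}=0$. So, given $(y,\mathcal B,v)$, the rows outside $\mathcal B$ have exactly the clean law. An adaptive adversary can therefore draw $\mathcal B$ and resample the rows in $\mathcal B$ from their conditional law under (9), given $y$ and the other rows. It does nothing if $\|y\|_\infty^2>4L$.

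When $a=0$, the samples are independent given $(\mathcal B,v)$. The adversary can then draw fresh pairs $(x_i,y_i)$ for $i\in\mathcal B$ without seeing the data. In both cases, only the conditioning on $y$ separates the instance from $\mathbb P$. ∎

*Proof of part 2.* Run the algorithm. Accept if it returns a set $\hat{\mathcal S}$ of size $k$ such that the corresponding columns satisfy $\|X_{\hat{\mathcal S}}\|>2\sqrt n$.

Under $\mathbb Q$, the column covariance is at most $2I_n$. By the first bound in Lemma 8.1, with probability $1-o(1)$ no set of size $k$ is accepted.

Under $\mathbb P$, we have $\varepsilon n\ge\sqrt n\to\infty$. Chebyshev's inequality gives $\sum_{i\in\mathcal B}y_i^2\ge\varepsilon n/4$ with probability $1-o(1)$, and then $\|m\|^2\ge n/(8\varepsilon)$. Thus, for $\varepsilon_0$ small, $\|Xv\|\ge\|m\|-\|g_0\|>2\sqrt n$ with probability $1-o(1)$. On this event the true support is accepted. ∎

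### 11.2 PROOF OF THE LOW-DEGREE BOUND

For power series with complex coefficients, use the inner product

$$\Big\langle\sum_\alpha b_\alpha T^\alpha,\ \sum_\alpha b'_\alpha T^\alpha\Big\rangle_*=\sum_\alpha\alpha!\,b_\alpha\overline{b'_\alpha}.$$

Write $f_d$ for the homogeneous part of $f$ of degree $d$. The squared norm of $f_d$ is $d!$ times that of its symmetric coefficient tensor. Hence, for linear maps $U$ and $U'$,

$$|\langle f_d\circ U,\ f_d\circ U'\rangle_*|\le\|UU'^*\|^d\,\|f_d\|_*^2.\tag{10}$$

**Step 1: Passing to generating functions.** For $T\in\mathbb R^{n\times p}$, let

$$F^y(T)=\frac{\mathbb E_{\mathbb P}[e^{\langle T,X\rangle}\mid y]}{\mathbb E_{\mathbb Q}[e^{\langle T,X\rangle}\mid y]}.$$

Given $y$, the matrix $X$ is Gaussian under $\mathbb Q$, with mean zero and some covariance $S\succeq I$. Let $h_\alpha$ be the orthonormal Hermite polynomials of $S^{-1/2}X$. Their generating function shows that

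$$F^y(S^{-1/2}T)=\sum_\alpha\frac{\mathbb E_{\mathbb P}[h_\alpha\mid y]}{\sqrt{\alpha!}}\,T^\alpha.$$

By (10), $\sum_{|\alpha|=d}\mathbb E_{\mathbb P}[h_\alpha\mid y]^2\le\|F_d^y\|_*^2$.

Expand $\phi$ in this basis for each $y$. The constant terms cancel in $\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi$, because $y$ has the same law under both distributions. Cauchy–Schwarz gives

$$(\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi)^2\le\mathrm{Var}_{\mathbb Q}\,\phi\cdot\mathbb E_y\sum_{d=1}^D\|F_d^y\|_*^2.$$

From now on we fix $y$ and show that the last sum is at most $\gamma$.

**Step 2: Reduction to two vectors.** By (9),

$$F^y(T)=\mathbb E_{\mathcal B,v}\exp\Big(m^\top Tv-\frac a{2p}\|T^\top m\|^2-\frac12(Tv)^\top(\rho^2I_n+\Psi)\,Tv\Big).$$

Take independent standard Gaussian $g\in\mathbb R^n$ and $\zeta_1,\zeta_2\in\mathbb R$, and define the complex vector

$$h=\sqrt{-1}\,\rho g+\frac a{\sqrt p}\big(\sqrt{-1}\,\rho\zeta_1y+\zeta_2m\big).$$

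Averaging over $(g,\zeta_1,\zeta_2)$ gives $\mathbb E\,e^{h^\top u}=\exp\big(-\frac12u^\top(\rho^2I_n+\Psi)u\big)$ for every $u\in\mathbb R^n$. Therefore $F^y=\mathbb E_{\mathcal B,h}[f\circ U]$, where

$$UT=(\sqrt\varepsilon\,T^\top m,\ T^\top h),\qquad f(u_1,u_2)=\mathbb E_v\exp\Big(\frac{v^\top u_1}{\sqrt\varepsilon}-\frac{a\,u_1^\top u_1}{2\varepsilon p}+v^\top u_2\Big).$$

Let primes denote independent copies given $y$. Then $UU'^*=\Omega\otimes I_p$, where $\Omega$ is the $2\times2$ matrix of inner products of $(\sqrt\varepsilon m,h)$ with $(\sqrt\varepsilon m',h')$. By (10),

$$\|F_d^y\|_*^2=\mathbb E\langle f_d\circ U,\ f_d\circ U'\rangle_*\le\mathbb E\|\Omega\|^d\cdot\|f_d\|_*^2.$$

**Step 3: Bounding the overlaps.** The vectors $\sqrt\varepsilon m$ and $h$ are linear combinations of $\sqrt\varepsilon m$, $g$ and $y/\sqrt p$. The coefficients are independent of these three vectors. Since $\varepsilon p\ge1$, they have modulus at most $1+|\zeta_1|+|\zeta_2|$.

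We have $\|\sqrt\varepsilon m\|\le\sqrt{20Ln}$ and $\|y/\sqrt p\|\le1$. So each inner product between an unprimed and a primed vector that involves $g$, $g'$ or $y/\sqrt p$ has $L^D$ norm at most $CD\sqrt{Ln}$.

The remaining inner product is

$$\varepsilon\langle m,m'\rangle=\varepsilon\rho^2\sum_iy_i^2\xi_i\xi_i'.$$

Before conditioning on the sizes of $\mathcal B$ and $\mathcal B'$, its summands are independent and centered. They have variance at most $64L^2$ and modulus at most $16L/\varepsilon$. By Bernstein's inequality and (8), its $L^D$ norm is at most

$$CL\big(\sqrt{nD}+D/\varepsilon\big)\le CLD\sqrt n.$$

The conditioning multiplies absolute moments by at most 4, and the coefficients cost another factor $CD$. Hence, for an absolute constant $C_2$ and all $d\le D$,

$$\mathbb E\|\Omega\|^d\le\lambda^d,\qquad\lambda:=C_2D^2L\sqrt n.$$

Since $f_0=1$, we conclude that

$$\sum_{d=1}^D\|F_d^y\|_*^2\le\Xi-1,\qquad\text{where}\quad\Xi=\sum_{d\ge0}\lambda^d\|f_d\|_*^2=\|f(\sqrt\lambda\,\cdot)\|_*^2.$$

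**Step 4: Evaluating $\Xi$.** Put

$$\kappa=\frac{\lambda^2}N,\qquad\nu=\frac\lambda\varepsilon,\qquad\theta=\frac{a\nu}p,\qquad t=\frac\nu{1-\theta^2}+\lambda.$$

By taking $C$ large in the theorem, we make $\kappa/\gamma$ as small a constant as we wish. Since $N\le\varepsilon^2k^2$, we have $\nu\le k/3$. Hence $\theta\le1/3$ and $t\le3\nu\le k$.

For real $b,b'$ and one variable $u$, Mehler's formula reads

$$\big\langle e^{bu-\theta u^2/2},\ e^{b'u-\theta u^2/2}\big\rangle_*=(1-\theta^2)^{-1/2}\exp\Big(\frac{bb'-\theta(b^2+b'^2)/2}{1-\theta^2}\Big).$$

Apply it to each coordinate of $u_1$, and with $\theta$ replaced by zero to each coordinate of $u_2$. Since $\|v\|=\|v'\|=1$, this gives

$$\Xi=(1-\theta^2)^{-p/2}\exp\Big(-\frac{\theta\nu}{1-\theta^2}\Big)\,\mathbb E\,e^{t\langle v,v'\rangle}.\tag{11}$$

The blocks of $v$ are independent and $t\le k$, so

$$\mathbb E\,e^{t\langle v,v'\rangle}=\Big(1+\frac kp\big(\cosh(t/k)-1\big)\Big)^k\le\exp\Big(\frac{t^2}{2p}+\frac{t^4}{pk^2}\Big).$$

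*Oblivious case.* Here $\theta=0$, so

$$\log\Xi\le\frac{C\nu^2}p=\frac{C\lambda^2}{\varepsilon^2p}\le C\kappa.$$

*Adaptive case.* Here $\nu=p\theta$, and

$$-\frac p2\log(1-\theta^2)\le\frac{p\theta^2}2+p\theta^4,\qquad-\frac{\theta\nu}{1-\theta^2}\le-p\theta^2,\qquad\frac{t^2}{2p}\le\frac{p\theta^2}2+C(p\theta^4+\theta\lambda).$$

The terms in $p\theta^2$ cancel. Also $p\theta^4\le\nu^4/(pk^2)$. Therefore

$$\log\Xi\le C\Big(\theta\lambda+\frac{\nu^4}{pk^2}\Big)=C\Big(\frac{\lambda^2}{\varepsilon p}+\Big(\frac{\lambda^2}{\varepsilon^2k\sqrt p}\Big)^2\Big)\le C\kappa.$$

In both cases $\Xi-1\le C\kappa\le\gamma$. This proves part 3 and completes the proof of Theorem 5.2. ∎
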